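# Extremal Quantile Regression under Heavy-Tailed Two-Way Cluster Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limit law of the slope of an intermediate-order quantile regression in an $N\times T$ panel whose tail is generated by heavy-tailed row and column effects. For $N\asymp T$ and $\tau N\to\infty$, the score is asymptotically Gaussian, but the slope need not be. We show that the cluster-robust Gaussian approximation holds, locally uniformly in $\tau$, if and only if the intensity of cluster effects at the quantile diverges. For tail index $\xi\in(0,1)$, the threshold is $\tau\approx N^{-1/(1+\xi)}$. At the threshold the limit is a Gaussian scale mixture driven by a Poisson process. Beyond it the fit locks onto a single row or column, and the limit depends on the fractional part of $\tau N$ and on the arithmetic of $T/N$. A shift of $1/(2N)$ in $\tau$ can turn a slope that converges faster than under independent sampling into one that diverges. Under heteroskedasticity, the extremal regression slope converges to the slope of a *central* regression quantile. We also give inference methods that remain valid beyond the threshold.

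## 1 Introduction

Tail quantile regressions are often run on pooled panels, as in the growth-at-risk analysis of Adrian et al. (2022). In such data, the worst outcomes tend to arrive a whole row or column at a time: one distressed country, or one crisis quarter.

For independent or weakly dependent data, Chernozhukov (2005) shows that regression quantiles of intermediate order are asymptotically Gaussian. Under two-way clustering (Cameron, Gelbach and Miller, 2011), even a sample mean can have a non-Gaussian limit (Menzel, 2021). Chiang, Kato and Sasaki (2024), hereafter CKS, give conditions under which the responsible interaction term vanishes in the tail. They conclude that extremal quantiles are Gaussian even in degenerate cases.

Their argument splits the objective into a linear score and a convex remainder, and replaces the remainder by its expectation. In the regression case, it does so at one scale common to all coefficients. The slope on a regressor that varies within clusters, however, is estimated on a much finer scale than the intercept. It responds to the curvature of the sample objective in a narrow window around the *realized* intercept. This raises our question. When the tail consists of whole rows and columns, what does an extremal regression slope converge to, and how fast?

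We answer it for the additive two-way model with regularly varying effects. The governing quantity is $\lambda$, the expected number of row and column effects per unit length at the target quantile. It has order $N\tau^{1+\xi+o(1)}$, far below the number $\tau N$ of clusters in the tail.

1. The cluster-robust Gaussian limit holds along all quantile sequences equivalent to $\tau$ exactly when $\lambda\to\infty$. The score is Gaussian regardless.
2. If $\lambda$ has a positive finite limit, the slope is mixed Gaussian and is not Gaussian.
3. If $\lambda\to0$ and the quantile falls inside a cluster, the slope has error of order $\sqrt\tau$. This is smaller, by the factor $\lambda$, than with $NT$ independent observations. If the quantile falls between two clusters, the error can diverge at rate $1/\lambda$, with a Laplace limit for a scalar regressor.
4. With heteroskedastic errors and $\lambda\to0$, the estimator converges to a central regression quantile of one cluster. It is then generally inconsistent for the population tail slope.

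The closest work beyond CKS concerns means and fixed quantile levels. Davezies, D'Haultfœuille and Guyonvarch (2025) show that the usual least-squares approximation can fail when coordinates converge at different rates. Hounyo and Lin (2026) develop two-way clustered quantile regression at fixed $\tau$ under a restriction on such rates, and give a median-regression example of the difficulty. In that example the sample Jacobian is consistent, and the problem is a cancellation between coordinates. Here the curvature in the slope direction itself fails to obey a law of large numbers. To our knowledge, the threshold and the limits at and beyond it are new.

Our use of convexity follows Knight (1998), who obtains nonstandard limits for $L_1$ regression from irregular but nonrandom error distributions. In our model the error distribution is regular, and the irregularity is created by sampling the clusters.

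Section 2 treats the location model and inference. Section 3 allows heteroskedasticity, and Section 4 summarizes. The appendices contain the proofs.

## 2 Extremal Regression Slopes

### 2.1 The Setup and Estimation

For $1\le i\le N$ and $1\le t\le T$, let
$$Y_{it}=X_{it}'\beta+U_{it},\qquad U_{it}=A_{it}+\varepsilon_{it},\qquad A_{it}=\alpha_i+\gamma_t .$$
The families $\{\alpha_i\}$, $\{\gamma_t\}$ and $\{(X_{it},\varepsilon_{it})\}$ are each i.i.d., are mutually independent, and have fixed laws. Here $X_{it}\in\mathbb R^d$, and we write $\tilde X_{it}=(1,X_{it}')'$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, the estimator is any
$$(\hat a(\tau),\hat\beta(\tau))\in\arg\min_{a,b}\sum_{i,t}\rho_\tau(Y_{it}-a-X_{it}'b).$$

**Assumption 2.1.** The effects $\alpha$ and $\gamma$ are integrable and have densities $f_\alpha$ and $f_\gamma$. The sum $f=f_\alpha+f_\gamma$ is regularly varying at $-\infty$ with exponent $-1-1/\xi$, where $0<\xi<1$. Also, $f_\alpha(u)/f(u)\to c\in[0,1]$ as $u\to-\infty$.

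**Assumption 2.2.** $X$ is bounded, $E[X]=0$, and $\Omega=E[XX']$ is positive definite. Given $X$, the error $\varepsilon$ has a positive density on $\mathbb R$. Also, $E|\varepsilon|^p<\infty$ for some $p>2/\xi$.

**Assumption 2.3.** $T/N\to\varrho\in(0,\infty)$, $\tau\to0$, and $\tau N\to\infty$.

**Assumption 2.4.** $\varepsilon$ is independent of $X$. Its density $g$ is continuously differentiable, with $|g'(x)|\le C(1+|x|)^{-p-2}$.

Assumption 2.1 covers Student effects with different scales, and allows one of the two effects to be light-tailed. Assumption 2.3 places many clusters in the tail, so our results do not stem from having too few of them. Assumption 2.4 makes the linear quantile model correct, with slope $\beta$ at every level. It is dropped in Section 3.

Let $F=F_\alpha+F_\gamma$ be the sum of the distribution functions of the effects, and define $q$ by $F(q)=\tau$. Put
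$$k=\tau NT,\qquad \lambda=Nf_\alpha(q)+Tf_\gamma(q).$$
Regular variation gives $\lambda\asymp N\tau/|q|=N\tau^{1+\xi+o(1)}$.

### 2.2 Asymptotic Theory for the Slopes

We first record that the score is well behaved. Let $q_U$ be the $\tau$-quantile of $U$, and define
$$W_{NT}=-k^{-1/2}\sum_{i,t}(\tau-1\{U_{it}<q_U\})\tilde X_{it},\qquad \Sigma_{NT}=\mathrm{Var}(W_{NT}).$$

**Proposition 2.1.** *Under Assumptions 2.1–2.4, $f_U(q_U)\sim f(q)$ and $\Sigma_{NT}=\mathrm{diag}(\sigma_{NT}^2,(1-\tau)\Omega)$ with $\sigma^2_{NT}\asymp N$. Moreover, $\Sigma_{NT}^{-1/2}W_{NT}\to_d N(0,I_{d+1})$.*

The two-way cluster-robust sandwich formula therefore predicts a standard Gaussian limit for
$$\hat Z_{NT}=\frac{NTf(q)}{\sqrt k}\,\Omega^{1/2}\big(\hat\beta(\tau)-\beta\big). \tag{2.1}$$
Up to a factor with a positive finite limit, this is the slope block of the statistic in Section 3 of CKS. The predicted error has order $\sqrt\tau/\lambda$. This is also the true order for $NT$ independent draws of $(Y,X)$, by Theorem 5.1 of Chernozhukov (2005).

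To describe the actual limit, pool the $N+T$ effects and order them as $\zeta_1<\dots<\zeta_{N+T}$. The $j$-th cluster has a type $\kappa_j\in\{\mathrm{row},\mathrm{col}\}$. Its weight $w_j$ is its number of cells divided by $N$, which is $T/N$ for a row and $1$ for a column. With $S_j=w_1+\dots+w_j$ and $\ell=k/N$, define the *pivot* $r$ and the *phase* $\theta_N$ by
$$S_{r-1}<\ell\le S_r,\qquad \theta_N=(\ell-S_{r-1})/w_r .$$
If the $k$ tail cells are filled cluster by cluster, the pivot is the last cluster used, and the phase is the fraction of it that is needed.

The configuration $\mathcal C_N=(\theta_N,(\kappa_{r+j})_{j\in\mathbb Z})$, with out-of-range types set arbitrarily, lies in a compact space. Hence it converges in distribution along subsequences. We denote a limit by $(\theta,(K_j)_{j\in\mathbb Z})$. Set
$$\pi=\frac{c}{c+\varrho(1-c)},\qquad \bar\omega=\pi\varrho+1-\pi=\lim\frac{Tf(q)}{\lambda}.$$

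**Proposition 2.2.** *Let Assumptions 2.1 and 2.3 hold.*

*(i) If $N=T$, then $\theta_N=\tau N-\lceil\tau N\rceil+1$, and the $K_j$ are i.i.d. with $P(K_j=\mathrm{row})=c$.*

*(ii) If $\varrho$ is irrational and $0<c<1$, then $\mathcal C_N$ converges along the full sequence. The limit has independent coordinates, $\theta$ is uniform on $[0,1]$, $P(K_0=\mathrm{row})=c$, and $P(K_j=\mathrm{row})=\pi$ for $j\ne0$.*

The effect that varies along a row is $\gamma$, and the one that varies along a column is $\alpha$. Accordingly, let
$$(\omega_{\rm row},\eta_{\rm row})=(\varrho,\gamma),\qquad(\omega_{\rm col},\eta_{\rm col})=(1,\alpha).$$
Write $H_K$ and $V_K$ for the distribution functions of $\eta_K$ and $\eta_K+\varepsilon$. Let $(\Gamma_j)_{j\in\mathbb Z}$ have $\Gamma_0=0$ and i.i.d. standard exponential increments, and let $\mathcal N\sim N(0,I_d)$. We take $\Gamma$, $\mathcal N$ and the limit configuration to be independent.

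**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. In (ii) and (iii), pass to a subsequence along which $\mathcal C_N$ converges in distribution.*

*(i) If $\lambda\to\infty$, then $\hat Z_{NT}\to_d\mathcal N$.*

*(ii) If $\lambda\to\lambda_0\in(0,\infty)$, then $\hat Z_{NT}\to_d\bar\omega\lambda_0\,\mathcal N/\psi'(s_0)$, where $s_0$ is the unique zero of*
$$\psi(s)=\sum_{j\in\mathbb Z}\omega_{K_j}\big[V_{K_j}(s-\Gamma_j/\lambda_0)-1\{j<0\}\big]-\omega_{K_0}\theta .$$
*This limit is not Gaussian.*

*(iii) If $\lambda\to0$ and $P(0<\theta<1)=1$, then*
$$\frac{\hat Z_{NT}}{\lambda}\to_d\frac{\bar\omega\,\mathcal N}{\omega_{K_0}V'_{K_0}\big(V_{K_0}^{-1}(\theta)\big)} .$$

*(iv) Suppose that $N=T$, $\tau N$ is an integer, $F(-1/\lambda)=o(\sqrt\tau)$, and $P(\alpha>x)+P(\gamma>x)=O(F(-x))$ as $x\to\infty$. Then $\lambda\to0$ and*
$$\lambda\big(\hat\beta(\tau)-\beta\big)\to_d\Gamma_1\cdot\arg\max_{b\in\mathcal B}\,b'\Omega^{1/2}\mathcal N,$$
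*where $\mathcal B=\{b:\operatorname{ess\,sup}X'b-\operatorname{ess\,inf}X'b\le1\}$. For $d=1$, the limit is a standard Laplace variable divided by the range of $X$.*

**Corollary 2.1.** *Under Assumptions 2.1–2.4, $\hat Z_{NT}\to_dN(0,I_d)$ along every sequence of levels $\tau'\sim\tau$ if and only if $\lambda\to\infty$.*

The proof is in Appendix A, and its idea is as follows. Each extreme cluster contributes a bump to the distribution of the realized errors. The bump contains order $N$ cells and has width of order one, and neighboring bumps are about $1/\lambda$ apart. When $\lambda\to\infty$, they overlap and reproduce the population density. When $\lambda\to0$, they separate. The fit then lies either inside one bump, where the curvature far exceeds its expectation, or in a gap, where it can tilt until it touches the two neighboring bumps.

For $\tau=N^{-\nu+o(1)}$ with $0<\nu<1$, we have $\lambda\to\infty$ when $\nu<1/(1+\xi)$ and $\lambda\to0$ when $\nu>1/(1+\xi)$. The rate condition in (iv) holds when $\nu>2/(2+\xi)$.

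In case (iii), the error has order $\sqrt\tau$, so it *decreases* as the quantile becomes more extreme. The shape of the panel also matters. Suppose that $\alpha$ and $\gamma$ have the same law. If $N=T$, the limit in (iii) is Gaussian, with a variance determined by the fractional part of $\tau N$. If $T/N$ tends to an irrational number, however close to one, the limit has no finite mean, because $\int_0^1d\theta/V_K'(V_K^{-1}(\theta))=\infty$.

### 2.3 Variance Estimation and Inference

A confidence ellipsoid based on (2.1) has coverage tending to one in case (iii) and to zero in case (iv). The same is true with any ratio-consistent estimator of the sandwich variance. A valid standard error must estimate the realized curvature instead.

A difference quotient in the manner of Siddiqui (1960) does so when its window contains only order $\sqrt k$ observations. Chernozhukov and Fernández-Val (2011) use a related self-normalization at extreme orders. Let $\bar X$ and $\hat\Omega$ be the sample mean and covariance of $X$, and define
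$$\hat s=\tfrac12\Big[\hat a\big(\tau+\tfrac{\sqrt k}{NT}\big)-\hat a\big(\tau-\tfrac{\sqrt k}{NT}\big)\Big].$$

Case (iv) can be covered by inverting a rank-score test, an idea due to Gutenbrunner and Jurečková (1992) and Koenker (1994). Let $\mathcal I(b)$ index the $\lceil k\rceil$ smallest values of $Y_{it}-X_{it}'b$, and put $R(b)=k^{-1/2}\sum_{(i,t)\in\mathcal I(b)}(X_{it}-\bar X)$.

**Proposition 2.3.** *Let Assumptions 2.1–2.4 hold. In cases (i)–(iii) of Theorem 2.1,*
$$\hat s^{-1}\hat\Omega^{1/2}\big(\hat\beta(\tau)-\beta\big)\to_dN(0,I_d).$$
*With no condition on $\lambda$ or the phase, $R(\beta)'\hat\Omega^{-1}R(\beta)\to_d\chi^2_d$.*

Neither method requires an estimate of $\xi$ or $\lambda$.

### 2.4 Examples

Let $N=T$, let $\alpha$ and $\gamma$ be Student $t_3$, and let $\varepsilon$ be Gaussian. For $\tau\asymp N^{-9/10}$ we have $\lambda\asymp N^{-1/5}$, and Theorem 2.1 gives the following orders for $\hat\beta(\tau)-\beta$.

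| $\tau N$ | Sandwich prediction | Actual order |
|---|---|---|
| $\lfloor N^{1/10}\rfloor+1/2$ | $N^{-1/4}$ | $N^{-9/20}$ |
| $\lfloor N^{1/10}\rfloor$ | $N^{-1/4}$ | $N^{1/5}$ |

Moderate values of $\lambda$ arise at ordinary sample sizes. With these effects, $N=T=200$ and $\tau=0.01$ give $q\approx-5.84$ and $\lambda\approx0.96$, although the tail contains 400 observations.

Our model violates the tail-independence condition $E[P(U<q_U\mid\alpha,\gamma)^2]=o(\tau)$, which is part of Assumption 3.6 of CKS. Theorem 2.1 thus concerns a case that they exclude. The next example shows that tail independence does not by itself restore the Gaussian limit.

**Proposition 2.4.** *Let $N=T$, let $\alpha$ be Student with $1/\xi>1$ degrees of freedom, let $X$ be as in Assumption 2.2, and let $\varepsilon\sim N(0,1)$ be independent of $X$. Replace $A_{it}$ by $\alpha_i1\{\upsilon_{it}\le\phi(\alpha_i)\}$, where the $\upsilon_{it}$ are independent standard uniforms and $\phi(u)=1/\log(e+|u|)$. Define $q$ and $\hat Z_{NT}$ using $f=\phi f_\alpha$ and its integral $F$. Take $\tau=N^{-\nu}$ with $2/(2+\xi)<\nu<1$.*

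*Then $f_U(q_U)\sim f(q)$ and $E[P(U<q_U\mid\alpha)^2]=o(\tau)$. Nevertheless, $\hat Z_{NT}\to_dN(0,I_d)$ fails along at least one of the sequences $\tau$ and $\tau+\phi(q)/(2N)$.*

## 3 Extension to Heteroskedastic Errors

We now let the law of $\varepsilon$ depend on $X$. The target $\beta(\tau)$ is the slope of the minimizer of $E[\rho_\tau(Y-a-X'b)]$. It is the conditional quantile slope whenever the linear quantile model is correct, for example when $X$ is binary.

Two other slopes will appear. The first is the least-squares slope $\beta_{LS}=\Omega^{-1}E[XY]$. The second, $b_K(\theta)$, is the slope of the population $\theta$-th regression quantile of $X'\beta+\eta_K+\varepsilon$ on $\tilde X$. It is what one would estimate by running a quantile regression at level $\theta$ on a single row or column.

For a nondecreasing function $D$ and $z=(z_0,z_1')'\in\mathbb R^{1+d}$, put
$$\mathcal L_D(z)=E\int_0^{\tilde X'z}D(v-\varepsilon)\,dv,$$
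where the expectation is over $(X,\varepsilon)$ only. Also define
$$D^{\lambda_0}(v)=\sum_{j\in\mathbb Z}\omega_{K_j}\big[H_{K_j}(v-\Gamma_j/\lambda_0)-1\{j<0\}\big]-\omega_{K_0}\theta. \tag{3.1}$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3, $\beta(\tau)\to\beta_{LS}$. Moreover, with the subsequence convention of Theorem 2.1:*

*(i) If $\lambda\to\infty$, then $\hat\beta(\tau)-\beta(\tau)\to_p0$.*

*(ii) If $\lambda\to\lambda_0\in(0,\infty)$, then $\hat\beta(\tau)\to_d\beta+z_1^*$, where $z^*$ is the unique minimizer of $\mathcal L_{D^{\lambda_0}}$.*

*(iii) If $\lambda\to0$ and $P(0<\theta<1)=1$, then $\hat\beta(\tau)\to_db_{K_0}(\theta)$.*

In a square panel with identically distributed effects, part (iii) says that the sample quantile regression process is asymptotically periodic in the tail. Each time $\tau$ advances by $1/N$, it traces out the whole within-cluster process $\theta\mapsto b_K(\theta)$, while its population counterpart is asymptotically constant.

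For example, take identically distributed Student effects, $\beta=0$, and $X=\pm1$ with equal probabilities. Let $\varepsilon=(2+X)\tilde\varepsilon$, with $\tilde\varepsilon\sim N(0,1)$ independent of $X$. Then $\beta(\tau)\to0$. In contrast, $b_K(\theta)$ is half the difference between the $\theta$-quantiles of $\gamma+3\tilde\varepsilon$ and $\gamma+\tilde\varepsilon$. This has the sign of $\theta-1/2$, since $P(|\gamma+y|\le x)$ is strictly decreasing in $|y|$. When $N=T$ and $\lambda\to0$, the sign of the estimated tail effect is therefore decided by the fractional part of $\tau N$.

## 4 Summary

Under two-way clustering, a Gaussian score does not ensure a Gaussian extremal regression slope. With heavy-tailed cluster effects, the deciding quantity is the intensity $\lambda$ of clusters at the quantile. We obtained a necessary and sufficient condition for the usual approximation, the limits that replace it, and methods of inference for the location model.

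The results assume $\xi<1$, comparable panel dimensions, and regressors that are independent across cells. When $\lambda\to0$ and the phase approaches $0$ or $1$, we identify the limit only in case (iv) of Theorem 2.1. Corollary 2.1 and the rank-score test need no restriction on the phase.

# Appendix

Fix constants $0<w_-\le w_+$ that bound all the weights, and let $C$ denote a generic constant. We use two standard facts about random convex functions $Q_N$ on $\mathbb R^{1+d}$.

**(C1)** (Geyer, 1996; Knight, 1999; see also Chernozhukov, 2005.) Suppose that $Q_N$ converges in finite-dimensional distribution on a dense set to a lower semicontinuous convex function with values in $(-\infty,\infty]$. If the limit is finite on a nonempty open set and almost surely has a unique minimizer, then the minimizers converge in distribution.

**(C2)** (Hjort and Pollard, 1993.) Suppose that $Q_N(z)=\frac12z'Mz-z'W_N+o_p(1)$ for each $z$, with $M$ positive definite and $W_N=O_p(1)$. Then the minimizers equal $M^{-1}W_N+o_p(1)$.

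The uniform convergence theorem, Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5) give
$$\sup_{u\le q/4}f(u)=O(f(q)),\qquad f(q)\sim\frac{\tau}{\xi|q|},\qquad |q|=\tau^{-\xi+o(1)}.$$
Since $\xi<1$ and $p>2/\xi$, it follows that
$$N|q|^{-p}=o(N\tau^2),\qquad N\tau^2=o(\lambda),\qquad\lambda=o(\ell). \tag{A.1}$$

The density of $A=\alpha+\gamma$ is
$$f_A(u)=E[f_\alpha(u-\gamma)1\{\gamma>u/2\}]+E[f_\gamma(u-\alpha)1\{\alpha>u/2\}].$$
Dominated convergence gives $f_A\sim f$ at $-\infty$. Under Assumption 2.4 we have $g(x)=O(|x|^{-p-1})$, and the same argument applied to $A+\varepsilon$ gives $f_U\sim f$. The $\tau$-quantiles of $A$ and $U$ are therefore equivalent to $q$.

Finally, put $\Lambda=\max(\lambda,1)$, $x_j=\zeta_j-\zeta_r$, $J=\{j:\zeta_j\le q/4\}$, and
$$D_N(v)=N^{-1}\big(\#\{(i,t):A_{it}\le\zeta_r+v\}-k\big).$$

## A Proof of Theorem 2.1

The proof uses Lemmas A.1–A.3, which are stated and proved below.

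**Step 1: the limits in (i)–(iii).** Given the effects, the law of $(\hat a-\zeta_r,\hat\beta)$ depends only on the multiset $\{A_{it}-\zeta_r\}$, and hence only on $D_N$. By Lemma A.2, every subsequence has a further subsequence along which
$$\big(\mathcal C_N,\ B_N',\ (\Lambda^{-1}D_N(v))_{v\in\mathbb Q}\big)$$
converges in distribution. By Skorokhod's representation, we may take this convergence to be almost sure. Since $D_N$ is monotone and its limit $D$ is continuous, the convergence holds at every real $v$.

In cases (i)–(iii), $D$ almost surely takes both signs. Lemma A.3(b) therefore applies to almost every realization. Because $Tf(q)\sim\bar\omega\lambda$, it gives, conditionally,
$$\frac{\Lambda h}{\bar\omega\lambda}\,\hat Z_{NT}\to_d\mathcal N,$$
where $h$ is the derivative of $\psi(s)=E_\varepsilon D(s-\varepsilon)$ at its zero. In case (i), $h=\bar\omega$. In case (ii), $\Lambda\psi$ converges to the function in the theorem. In case (iii), $\psi=\omega_{K_0}(V_{K_0}-\theta)$. Integrating the conditional laws proves the three limits.

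**Step 2: the limit in (ii) is not Gaussian.** Let $\psi$ now be the function in (ii), and let $h=\psi'(s_0)$. The characteristic function of $\mathcal N/h$ is $E\exp(-|t|^2/(2h^2))$. By uniqueness of Laplace transforms, it is Gaussian only if $h$ is constant. We show that $h$ is unbounded.

For an integer $L$, consider the event that $|\Gamma_{\pm L}|\le\lambda_0$ and that $|\Gamma_{\pm(L+l)}-\Gamma_{\pm L}|\ge l/2$ for all $l\ge1$. It has positive probability. Choose $\bar s$, independently of $L$, so that $V_K(1-\bar s)$ and $1-V_K(\bar s-1)$ are at most $w_-/(4w_+)$ for both types.

On this event, the terms with $|j|\le L$ contribute at least $w_-L/2-C$ to $\psi(\bar s)$ and at most $-w_-L/2+C$ to $\psi(-\bar s)$. The remaining terms are bounded independently of $L$, because $\eta_K+\varepsilon$ is integrable. For large $L$ we therefore have $|s_0|\le\bar s$, and
$$h\ge(2L+1)\,w_-\min_{K,\ |x|\le\bar s+1}V_K'(x).$$
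The minimum is positive, so $h$ is unbounded.

**Step 3: the gap in (iv).** The condition $F(-1/\lambda)=o(\sqrt\tau)$ implies $\lambda\le\tau^{\xi/2+o(1)}\to0$. Hence
$$N\tau^{3/2}=\lambda\tau^{1/2-\xi+o(1)}\to0,\qquad\text{that is,}\qquad N\tau^2=o(\sqrt\tau).$$
Let $\Delta=x_{r+1}$ and $\Psi(s)=E_\varepsilon D_N(s-\varepsilon)$. By Lemma A.1, $\lambda\Delta\to_d\Gamma_1$, and so $\Delta=o_p(|q|)$. We claim that
$$E_\varepsilon|D_N(y\Delta-\varepsilon)|=o_p(\sqrt\tau)\quad\text{for each }y\in(0,1), \tag{A.2}$$
and that, for some $c_1>0$ and with probability tending to one,
$$\Psi(0)\le-c_1,\qquad\Psi(\Delta)\ge c_1. \tag{A.3}$$

Values $|\varepsilon|>|q|/8$ contribute $O(N|q|^{-p})=o(\sqrt\tau)$ to these expectations. For the other values, use (A.4) below. Here all weights and the phase equal one, so it reads
$$D_N(v)=\sum_{j\in J}\big[\hat H_{\kappa_j}(v-x_j)-1\{j\le r\}\big]+O_p(N\tau^2).$$
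With $\hat E$ as in the proof of Lemma A.2, put $\hat\chi(x)=\hat E\,P_\varepsilon(|\eta+\varepsilon|\ge x)$. The $j$-th term contributes at most $\hat\chi(|y\Delta-x_j|)$ to (A.2), and the right-tail condition gives $E\hat\chi(x)=O(F(-x))$.

By Lemma A.1(c), we have $|y\Delta-x_j|\ge\delta(1+|j-r|)/\lambda$ for all $j\in J$, with probability arbitrarily close to one when $\delta$ is small. On that event, the total contribution is at most $2\sum_{l\ge1}\hat\chi(\delta l/\lambda)$. By Potter's bounds and $1/\xi>1$, this sum has expectation $O(F(-1/\lambda))=o(\sqrt\tau)$. This proves (A.2).

In $\Psi(0)$, the terms with $j>r$ sum to $o_p(1)$ by the same bound. The terms with $j<r$ are nonpositive, and the term $j=r$ equals $V_{\kappa_r}(0)-1+o_p(1)$. Since $0<V_K(0)<1$, the first half of (A.3) follows. The second half is symmetric, using the term $j=r+1$.

**Step 4: the limit in (iv).** Pass to a subsequence along which, almost surely, (A.2) holds for all rational $y$ and (A.3) holds eventually. Condition on the effects. Use the decomposition (A.6) below, with $u_{it}=U_{it}-\zeta_r-\Delta/2$ and $\delta_N=\Delta$.

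The first coordinate of $W_N$ has mean $-\Psi(\Delta/2)/\sqrt\tau\to0$. With $\varepsilon'$ an independent copy of $\varepsilon$, its variance is
$$\frac Nk\,E\big[D_N(\Delta/2-\varepsilon)-D_N(\Delta/2-\varepsilon')\big]_+ ,$$
which tends to zero by (A.2). Since $\sum_{i,t}P(u_{it}\le0)\sim k$, the other coordinates converge to $N(0,\Omega)$ by Lindeberg's theorem. Next,
$$EG_N(z)=\tau^{-1/2}E\int_0^{\tilde X'z}\big[\Psi(\Delta/2+s\Delta)-\Psi(\Delta/2)\big]\,ds .$$
By (A.2), (A.3) and monotonicity, this tends to $0$ if $\|\tilde X'z\|_\infty<1/2$ and to $\infty$ if $\|\tilde X'z\|_\infty>1/2$. By (A.7), $G_N(z)$ has the same limits in probability.

The limit objective is thus $-z_1'\Omega^{1/2}\mathcal N$ on the compact convex set $\{\|\tilde X'z\|_\infty\le1/2\}$, and $+\infty$ outside it. This set has nonempty interior, and its projection on $z_1$ is $\mathcal B$. The optimal $z_1$ is almost surely unique, because the support function of $\mathcal B$ is differentiable almost everywhere. The constraint defining $\mathcal B$ binds at the optimum, which determines $z_0$.

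By (C1), $(\hat\beta-\beta)/\Delta$ converges conditionally to the stated maximizer. Its limit law does not depend on the effects, so it is asymptotically independent of $\lambda\Delta$. ∎

### A.1 Auxiliary Lemma: Clusters near the Pivot

**Lemma A.1.** *Under Assumptions 2.1 and 2.3:*

*(a) $\zeta_r/q\to_p1$.*

*(b) If $\mathcal C_N$ converges in distribution, then $(\lambda x_{r+j})_{j}$ converges jointly with it to $(\Gamma_j)_j$ in finite-dimensional distribution, and the two limits are independent.*

*(c) There is $B_N=O_p(1)$ such that $|j-r|\le B_N\lambda|x_j|$ for all $j\in J$.*

*(d) If $\lambda\to\infty$ and $I$ is a bounded interval, the numbers of rows and of columns with $x_j\in I$, divided by $\lambda$, converge in probability to $\pi|I|$ and $(1-\pi)|I|$.*

*Proof.* The total variation distance between $\mathrm{Bin}(n,s)$ and $\mathrm{Poisson}(ns)$ is at most $s$ (Barbour and Hall, 1984). At a cost of $O(\tau)$ in probability, we may therefore replace the effects below $q/4$ by a marked Poisson process. Its intensity is $\lambda(u)=Nf_\alpha(u)+Tf_\gamma(u)$, and a point at $u$ is a row with probability $\pi(u)=Nf_\alpha(u)/\lambda(u)$. Extend it to the right of $q/4$ with intensity $\lambda$ and row probability $\pi$. Then
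$$\sup_u\lambda(u)\le C\lambda,\qquad\sup_u|\pi(u)-\pi|\to0,\qquad\lambda(u)/\lambda\to1\ \text{ whenever }u/q\to1 .$$

The variables $e_j=\int_{\zeta_{j-1}}^{\zeta_j}\lambda(u)\,du$, with $\zeta_0=-\infty$, are i.i.d. standard exponential. Generate the types from independent uniforms $\upsilon_j$, with $\kappa_j=\mathrm{row}$ if $\upsilon_j\le\pi(\zeta_j)$. For nonrandom $x>0$, the index $r(x)=\min\{j:S_j\ge x\}$ is a stopping time for the pairs $(e_j,\upsilon_j)$. The pairs after it are thus i.i.d. and independent of the past.

(a) For fixed $y>1/4$, the total weight below $yq$ has mean $TF(yq)\sim y^{-1/\xi}\ell$ and variance $O(\ell)$. Hence $\zeta_{r(x)}/q\to_p1$ whenever $x\sim\ell$. Since $\Lambda=o(\ell)$, we also obtain
$$\lambda(\zeta_j-\zeta_{j-1})=(1+o_p(1))\,e_j\quad\text{uniformly over }|j-r|\le C\Lambda. \tag{$*$}$$

(b) Fix $L$, take a constant $M\ge(L+2)w_+$, and put $\sigma=r(\ell-M)$. Then $L<r-\sigma\le M/w_-+1$. With probability tending to one, the types with indices $\sigma+1,\dots,r+L$ are unchanged if $\pi(\zeta_j)$ is replaced by $\pi$. After this replacement, $r$, $\theta_N$ and these types are functions of the past at $\sigma$ and of the subsequent uniforms. They are therefore independent of the subsequent exponentials. Now apply $(*)$.

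(c) We have $C\lambda|x_j|\ge|\int_{\zeta_r}^{\zeta_j}\lambda(u)\,du|$. For $j>r$, the claim follows because $\inf_{l\ge1}l^{-1}(e_{r+1}+\dots+e_{r+l})$ is positive and has a fixed law.

For $j=r-l\ge1$, put $\delta=w_-/(2w_+)$ and $\sigma_l=r(\ell-lw_-)$. The argument is positive because $\ell>S_{r-1}\ge lw_-$. The bounds on the weights give
$$r-l\le\sigma_l\le r-\lceil\delta l\rceil\qquad\text{for }l\ge1/\delta .$$
Consequently $C\lambda|x_{r-l}|\ge e_{\sigma_l+1}+\dots+e_{\sigma_l+\lceil\delta l\rceil}$. This sum is below $\delta l/2$ with probability exponentially small in $l$. A union bound handles all $l>L$ for large $L$, and part (b), applied along subsequences, handles $l\le L$.

(d) Put $\sigma=r(\ell-M\lambda)$. By $(*)$ and the law of large numbers, uniformly over $j\le C\lambda$, we have $\zeta_{\sigma+j}-\zeta_\sigma=j/\lambda+o_p(1)$, and the first $j$ points after $\sigma$ contain $\pi j+o_p(\lambda)$ rows. Also, $M\lambda/w_+-1\le r-\sigma\le M\lambda/w_-+1$. For $M$ and then $C$ large enough, these points cover $\zeta_r+I$ with probability tending to one. ∎

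### A.2 Auxiliary Lemma: Asymptotic Behavior of $D_N$

**Lemma A.2.** *Under Assumptions 2.1–2.3, there is $B_N'=O_p(1)$ such that $|D_N(v)|\le B_N'\Lambda(1+|v|)^p$ for all $v$. If $\mathcal C_N$ converges in distribution, then $\Lambda^{-1}D_N$ converges jointly with it, in finite-dimensional distribution, to the continuous function*
$$D(v)=\begin{cases}\bar\omega\,\big(v-cE\gamma-(1-c)E\alpha\big)&\text{if }\lambda\to\infty,\\ D^{\lambda_0}(v)/\max(\lambda_0,1)&\text{if }\lambda\to\lambda_0\in(0,\infty),\\ \omega_{K_0}\big(H_{K_0}(v)-\theta\big)&\text{if }\lambda\to0.\end{cases}$$
*In the first two cases, $D(v)\to\pm\infty$ as $v\to\pm\infty$.*

*Proof.* Let $\hat H_{\rm row}$ and $\hat H_{\rm col}$ be the empirical distribution functions of the $\gamma_t$ and of the $\alpha_i$, respectively. Write $\hat E\varphi(\eta)=N^{-1}\sum_i\varphi(\alpha_i)+T^{-1}\sum_t\varphi(\gamma_t)$.

By Lemma A.1(a), we may assume $\zeta_r\le3q/4$. If $v\le|q|/4$, every cell counted by $D_N(v)$ has $A_{it}\le q/2$, so its row or its column belongs to $J$. Counting cluster by cluster counts at most $|J|^2=O_p(N^2\tau^2)$ cells twice. Since $\ell=S_{r-1}+w_r\theta_N$, we obtain, uniformly over $v\le|q|/4$,
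$$D_N(v)=\sum_{j\in J}w_j\big[\hat H_{\kappa_j}(v-x_j)-1\{x_j<0\}\big]-w_r\theta_N+O_p(N\tau^2). \tag{A.4}$$
The remainder is $o_p(\lambda)$ by (A.1).

For real $x$, $\eta$ and $v$,
$$\big|1\{\eta\le v-x\}-1\{x<0\}\big|\le1\{|x|\le|v|+|\eta|\}.$$
By Lemma A.1(c), at most $2B_N\lambda y$ indices $j\in J\setminus\{r\}$ have $|x_j|\le y$. Hence, for every $L\ge0$,
$$\sum_{j\in J,\ |x_j|>L}\big|\hat H_{\kappa_j}(v-x_j)-1\{x_j<0\}\big|\le2B_N\lambda\,\hat E\big[(|v|+|\eta|)1\{|v|+|\eta|>L\}\big]. \tag{A.5}$$
This bound is pathwise, so the dependence between the pivot and the empirical distributions plays no role.

Taking $L=0$ proves the envelope for $v\le|q|/4$. For $v>|q|/4$, use $|D_N|\le T=O(\lambda|q|^p)$, which follows from (A.1).

Now fix $v$. If $\lambda\to0$, (A.5) with $L=0$ shows that only the pivot contributes to (A.4), and the Glivenko–Cantelli theorem gives the limit.

In the other two cases, integrability makes the right side of (A.5), divided by $\lambda$, arbitrarily small in probability for large $L$. There are $O_p(\Lambda)$ terms with $|x_j|\le L$, so in them we may replace $\hat H_K$ by $H_K$. If $\lambda\to\lambda_0$, Lemma A.1(b) and (c) then give (3.1). If $\lambda\to\infty$, use Lemma A.1(d) and the identities
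$$\int\big[H_K(v-x)-1\{x<0\}\big]dx=v-E\eta_K,\qquad\pi\varrho=c\bar\omega,\qquad1-\pi=(1-c)\bar\omega .$$

Finally, the series (3.1) converges locally uniformly because $\Gamma_j/j\to1$ and $E|\eta_K|<\infty$. It is therefore continuous, and it tends to $\pm\infty$ by monotone convergence. ∎

### A.3 Auxiliary Lemma: The Estimator Given the Effects

**Lemma A.3.** *Let Assumptions 2.2 and 2.3 hold. Let $A_{it}$, $\zeta$ and $\Lambda>0$ be nonrandom, with $\sqrt\tau/\Lambda\to0$, and define $D_N$ with $\zeta$ in place of $\zeta_r$. Suppose that $|D_N(v)|\le C\Lambda(1+|v|)^p$ and $\Lambda^{-1}D_N\to D$ pointwise, where $D$ takes both positive and negative values.*

*(a) $\mathcal L_D$ has a unique minimizer, and $(\hat a(\tau)-\zeta,\hat\beta(\tau)-\beta)$ converges to it in probability.*

*(b) Under Assumption 2.4, $\psi(s)=ED(s-\varepsilon)$ has a unique zero $s_0$, and $h=\psi'(s_0)>0$. With $\delta_N=\sqrt k/(N\Lambda h)$,*
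$$\delta_N^{-1}\Omega^{1/2}\big(\hat\beta(\tau)-\beta\big)\to_d\mathcal N\qquad\text{and}\qquad\hat s/\delta_N\to_p1 .$$

*Proof.* We use Knight's identity in the form $\rho_\tau(u-x)-\rho_\tau(u)=\int_0^x(1\{u\le v\}-\tau)\,dv$.

(a) The centered estimator minimizes
$$\frac1{N\Lambda}\sum_{i,t}\int_0^{\tilde X_{it}'z}\big(1\{U_{it}-\zeta\le v\}-\tau\big)\,dv .$$
The mean is $\mathcal L_{D_N/\Lambda}(z)$, which tends to $\mathcal L_D(z)$ by dominated convergence. The integrals are independent and bounded by $C(1\{U_{it}-\zeta\le C\}+\tau)$. The variance is therefore at most $C(k+N\Lambda)/(N\Lambda)^2\to0$.

Because $\varepsilon$ has a positive conditional density, $v\mapsto E[D(v-\varepsilon)\mid X]$ is strictly increasing. By monotone convergence, its limits at $-\infty$ and $+\infty$ are negative and positive. Since $E[\tilde X\tilde X']$ is nonsingular, $\mathcal L_D$ is strictly convex and eventually increasing along every ray. It thus has a unique minimizer, and (C1) applies.

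(b) Let $\psi_N(s)=\Lambda^{-1}\int D_N(v)g(s-v)\,dv$. By the envelope and the bound on $g'$, we have $\psi_N\to\psi$ and $\psi_N'\to\psi'$ locally uniformly. Integration by parts gives $\psi'(s)=\int g(s-v)\,dD(v)>0$. Hence $\psi_N$ has a zero $s_N\to s_0$.

Put $u_{it}=U_{it}-\zeta-s_N$, so that $\sum_{i,t}P(u_{it}\le s)=k+N\Lambda\psi_N(s_N+s)$. Then
$$\frac1{\delta_N\sqrt k}\sum_{i,t}\big[\rho_\tau(u_{it}-\delta_N\tilde X_{it}'z)-\rho_\tau(u_{it})\big]=-z'W_N+G_N(z), \tag{A.6}$$
where
$$W_N=\frac1{\sqrt k}\sum_{i,t}(\tau-1\{u_{it}\le0\})\tilde X_{it},\qquad G_N(z)=\frac1{\sqrt k}\sum_{i,t}\int_0^{\tilde X_{it}'z}\big(1\{u_{it}\le\delta_Ns\}-1\{u_{it}\le0\}\big)ds .$$
The summands of $G_N(z)$ are independent and lie in $[0,C/\sqrt k]$. Therefore
$$\mathrm{Var}\,G_N(z)\le Ck^{-1/2}\,EG_N(z). \tag{A.7}$$
Since $\delta_N\to0$ and $X$ is independent of $\varepsilon$,
$$EG_N(z)=\frac1{h\delta_N}E\int_0^{\tilde X'z}\psi_N(s_N+\delta_Ns)\,ds\to\tfrac12\big(z_0^2+z_1'\Omega z_1\big).$$

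Write $W_N=(W_{N,0},W_{N,1}')'$. The first coordinate has mean zero and variance at most one. The vector $W_{N,1}$ is a sum of independent centered terms bounded by $C/\sqrt k$, and its covariance is $(1-\tau)\Omega$. Hence $W_{N,1}\to_dN(0,\Omega)$.

Replacing $\tau$ by $\tau_y=\tau+y\sqrt k/(NT)$ in the check function adds $-yz_0+o_p(1)$ to (A.6). By (C2), for each fixed $y$,
$$\frac{\hat a(\tau_y)-\zeta-s_N}{\delta_N}=W_{N,0}+y+o_p(1),\qquad\frac{\hat\beta(\tau_y)-\beta}{\delta_N}=\Omega^{-1}W_{N,1}+o_p(1).$$
Taking $y=0$ and $y=\pm1$ proves both claims. ∎

## B Proof of Theorem 3.1

Condition on the effects as in Step 1 of Appendix A, and apply Lemma A.3(a) to the three limits in Lemma A.2.

In case (i), $D$ is affine. Then $\mathcal L_D$ is a least-squares criterion, with optimal slope $\Omega^{-1}E[X\varepsilon]=\beta_{LS}-\beta$. Case (ii) is immediate. In case (iii), Knight's identity gives, for $K=K_0$,
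$$\mathcal L_D(z)=\omega_K\,E\big[\rho_\theta(\eta_K+\varepsilon-\tilde X'z)-\rho_\theta(\eta_K+\varepsilon)\big],$$
whose optimal slope is $b_K(\theta)-\beta$.

It remains to treat the population slope. Let $q_A$ be the $\tau$-quantile of $A$, and put $D_\tau(v)=[P(A\le q_A+v)-\tau]/f(q)$. Then
$$\frac{1}{f(q)}E\big[\rho_\tau(U-q_A-\tilde X'z)-\rho_\tau(U-q_A)\big]=\mathcal L_{D_\tau}(z).$$
Since $f_A\sim f$, we have $D_\tau(v)\to v$. Moreover, $|D_\tau(v)|\le C|v|$ for $v\le|q|/4$, and $|D_\tau(v)|\le1/f(q)\le Cv^p$ otherwise. Dominated convergence and (C1) give $\beta(\tau)\to\beta_{LS}$. ∎

## C Proofs of the Remaining Results

**Proof of Proposition 2.1.** The density statement was proved at the start of the appendix. The block form of $\Sigma_{NT}$ holds because the $X_{it}$ are i.i.d., centered and independent of the errors.

Let $I_{it}=1\{U_{it}<q_U\}$ and $I^*_{it}=1\{\alpha_i<q_U\}+1\{\gamma_t<q_U\}$. For each $M>0$,
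$$P(U<q_U,\ \alpha<q_U)\ge F_\alpha(q_U-M)\,P(\gamma+\varepsilon\le M),$$
and likewise for $\gamma$. Since $F(q_U-M)\sim\tau$, we get $E[II^*]\ge(1-o(1))\tau$. Together with $EI=\tau$ and $E[I^{*2}]\sim\tau$, this gives $E(I-I^*)^2=o(\tau)$.

Each cell is dependent on at most $N+T$ cells, so $\mathrm{Var}\sum(I_{it}-I_{it}^*)=o(N^3\tau)$. The sum $\sum I^*_{it}$ has variance of order $N^3\tau$, and it consists of $N+T$ independent terms bounded by $CN=o(\sqrt{N^3\tau})$. It is therefore asymptotically Gaussian, and so is the first coordinate of the score.

Given the errors, the other coordinates converge to $N(0,\Omega)$, because $k^{-1}\sum(\tau-I_{it})^2\to_p1$. Joint convergence follows. ∎

**Proof of Proposition 2.2.** In (i), $r=\lceil\tau N\rceil$ is nonrandom and $\pi=c$. The claim follows from the construction in Lemma A.1(b).

For (ii), first consider a random walk with i.i.d. steps, equal to $\varrho$ with probability $\pi$ and to $1$ otherwise. Let $\mathsf U$ be its renewal measure. Fix $L$, types $K_{-L},\dots,K_L$, and $y\in(0,1]$, and put $s=\sum_{-L\le j<0}\omega_{K_j}$. The probability that the steps around the crossing of a large level $x$ have these types, and that the phase is at most $y$, equals
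$$\mathsf U\big([x-s-y\omega_{K_0},\,x-s)\big)\prod_{|j|\le L}\pi_{K_j},\qquad\text{where }\pi_{\rm row}=\pi,\ \pi_{\rm col}=1-\pi .$$
The step distribution is nonarithmetic with mean $\bar\omega$. By Blackwell's theorem (Feller, 1971, Chapter XI), the first factor tends to $y\omega_{K_0}/\bar\omega$ as $x\to\infty$. This is the asserted law, since $\pi\varrho/\bar\omega=c$.

Now restart the actual sequence at $\sigma=r(\ell-M)$, as in Lemma A.1(b). The remaining distance to $\ell$ lies in $(M-w_+,M]$ and is independent of the subsequent i.i.d. types. For fixed $M$, replacing $T/N$ by $\varrho$ changes the boundedly many relevant partial sums by $o(1)$. If the phase of the limit walk lies in $[\delta,1-\delta]$, this leaves the crossing index unchanged and changes the phase by $o(1)$. Let $N\to\infty$, then $M\to\infty$, and then $\delta\to0$. ∎

**Proof of Corollary 2.1.** Replacing $\tau$ by $\tau'\sim\tau$ multiplies $\lambda$ by $1+o(1)$, so sufficiency is Theorem 2.1(i).

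For necessity, take a subsequence along which $\lambda\to\lambda_0<\infty$. If $\lambda_0>0$, apply Theorem 2.1(ii). If $\lambda_0=0$, consider $\ell$ and $\ell+w_-/2$, which correspond to equivalent quantile levels. The partial sums $S_j$ are at least $w_-$ apart. In every realization, one of the two values is therefore at distance at least $w_-/8$ from all of them.

Along a further subsequence, one of the two levels thus has a limit configuration with $P(0<\theta<1)\ge1/2$. On that event, Step 1 of Appendix A gives $\hat Z_{NT}=O_p(\lambda)=o_p(1)$. Any limit law then has an atom at zero. ∎

**Proof of Proposition 2.3.** The first claim follows from Lemma A.3(b), the conditioning in Step 1 of Appendix A, and $\hat\Omega\to_p\Omega$.

For the second, $\mathcal I(\beta)$ depends only on the errors. Given them, $\sum_{\mathcal I(\beta)}X_{it}$ is a sum of $\lceil k\rceil$ i.i.d. centered vectors. Also, $\sqrt k\,\bar X=O_p(\sqrt\tau)$. Hence $R(\beta)\to_dN(0,\Omega)$. ∎

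**Proof of Proposition 2.4.** Apart from an atom at zero, $A_{it}$ has the regularly varying density $f$. As before, $f_U\sim f$. With $\Phi$ the standard Gaussian distribution function,
$$\sup_\alpha P(U<q_U\mid\alpha)\le\phi(q_U/2)+2\Phi(q_U/2)\to0 .$$
This proves the tail-independence claim.

Let $\zeta$ be the $\lceil k\rceil$-th smallest $A_{it}$. For fixed $y>0$, the count $\#\{A_{it}\le yq\}$ has mean asymptotic to $y^{-1/\xi}k$ and variance $O(Nk)=o(k^2)$. Hence $\zeta/q\to_p1$.

The expected number of pairs of effects that lie below $q/4$ and within $N^\delta$ of each other is at most $N^{2-\nu(2+\xi)+\delta+o(1)}$. This tends to zero for a small $\delta\in(0,\nu\xi)$. Put $\Lambda=\phi(q)$. By Chernoff's bound and slow variation of $\phi$, each row with $\alpha_i\in[2q,q/2]$ has $(1+o_p(1))N\Lambda$ cells with $A_{it}=\alpha_i$, uniformly over these rows. Thus, for some $\theta_N\in(0,1]$,
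$$D_N(v)=(1+o_p(1))\,\Lambda\,\big(1\{v\ge0\}-\theta_N\big)\qquad\text{for }|v|<N^\delta .$$

For $|v|\ge N^\delta$, the envelope in Lemma A.3 holds with $p$ large, which Gaussian errors permit. Whenever the phase has an interior limit, Lemma A.3(b) gives
$$\hat Z_{NT}=O_p\big(Nf(q)/\Lambda\big)=O_p\big(N^{1-\nu(1+\xi)+o(1)}\big)=o_p(1).$$
The two values of $k$ in the proposition differ by $N\Lambda/2$. As in the proof of Corollary 2.1, one of them has, along a subsequence, an interior limiting phase with probability at least $1/2$. This excludes a standard Gaussian limit. ∎
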